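\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Fixed and Increasing Domain Central Limit
Theorems for the Roughness and Scale of Power-Law Gaussian Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

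\begin{abstract}
Kotharkar and Stein showed that two-scale moment estimators of the roughness
and scale of a planar power-law Gaussian field are jointly asymptotically
normal, under both increasing-domain and fixed-domain sampling. We give a short,
self-contained proof that covers every roughness at once. The differenced field
has a bounded spectrum, so the limit can be read from the moment generating
function of a chi-squared variable. The proof needs no limit theorem for
quadratic forms, no estimate of covariance decay and no boundary trimming. It
also allows any vanishing fraction of the sites to be missing, and it extends in
a few lines to Mat\'ern fields of arbitrary smoothness.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian surface with a power-law generalized covariance
\citep{Matheron1973} has two parameters, a scale $\phi_1>0$ and a roughness
$\phi_2>0$. Its generalized covariance vanishes at $0$ and is given elsewhere on
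$\R^2$ by
\begin{equation}\label{eq:K}
K_{\phi_1,\phi_2}(h)=
\begin{cases}
\phi_1\,\Gamma(-\phi_2)\,\|h\|^{2\phi_2}, & \phi_2\notin\Z,\\[4pt]
\dfrac{2\phi_1(-1)^{\phi_2+1}}{\phi_2!}\,\|h\|^{2\phi_2}\log\|h\|, & \phi_2\in\Z.
\end{cases}
\end{equation}

\paragraph{Contrasts and the spectral form.}
A finite sum $\sum_a v_aX(x_a)$ is a \emph{contrast} if $\sum_a v_aP(x_a)=0$ for
all polynomials $P$ of total degree at most $\lfloor\phi_2\rfloor$. The model
says that contrasts are jointly Gaussian and centered, with variances
$\sum_{a,b}v_av_bK_{\phi_1,\phi_2}(x_a-x_b)$. Equivalently, with
$\mu(\dd\omega)=(2\pi)^{-2}\dd\omega$ and $\beta(z)=4^{1+z}\pi\Gamma(1+z)$,
\begin{equation}\label{eq:spec}
\Var\sum_a v_aX(x_a)=\int_{\R^2}\Bigl|\sum_a v_ae^{i\omega\cdot x_a}\Bigr|^2
f_0(\omega)\,\mu(\dd\omega),
\qquad f_0(\omega)=\phi_1\beta(\phi_2)\|\omega\|^{-2-2\phi_2}.
\end{equation}
This is the usual spectral description of the model. We rederive it in
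Lemma~\ref{lem:spec} to fix the constant.

\paragraph{The two regimes.}
The field is observed at $N=n^2$ grid points. Their spacing is $1$ in the
\emph{increasing-domain} (ID) regime and $1/n$ in the \emph{fixed-domain} (FD)
regime. \citet{KS2025}, abbreviated KS below, estimate $(\phi_1,\phi_2)$ from
mean squared bilinear differences at two step sizes. Their main result is a joint
central limit theorem (CLT) for these estimators in the ID regime (their
Theorems~4.3, 4.4 and~6.6) and in the FD regime (their Sections~5.3 and~6.4).

\paragraph{Our contribution.}
\begin{enumerate}
\item \textbf{A short proof.} We prove this result for every $\phi_2>0$ and
every differencing order $m>\phi_2$. A normalized linear combination of the two
statistics is a weighted sum of at most $2N$ independent chi-squared variables.
A bound on the spectrum (Lemma~\ref{lem:bound}) makes every weight
$O(N^{-1/2})$. The log moment generating function is then quadratic up to an
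error of order $N\cdot N^{-3/2}$, and Parseval's identity evaluates the quadratic
term (Theorem~\ref{thm:Q}).
\item \textbf{Robustness from the same argument.} The proof does not use the
shape of the averaging sets, so it tolerates $o(N)$ missing sites, where KS allow
$o(\sqrt N)$. It also covers Mat\'ern fields of every smoothness $\nu<m$, where
KS require $\nu<\min(1,m-\frac12)$.
\end{enumerate}
The individual tools are classical. What we offer is a shorter route through
them. A few formulas in KS need correction, as noted in
Remarks~\ref{rem:const} and~\ref{rem:log}.

\section{Related Work}\label{sec:related}

\paragraph{One-dimensional models.}
Increment-based estimators of roughness were studied by \citet{IstasLang1997}
and \citet{KentWood1997}. The usual elementary proof of their asymptotic
normality starts from a Taylor expansion, which shows how fast the covariances of
the differences decay. The decay controls both the variance and the row sums of
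the covariance matrix, and the quadratic form is then diagonalized. Joint CLTs in
this tradition appear in \citet{Begyn2007}, \citet{ZhouXiao2018},
\citet{Azais2020} and \citet{Kubilius2020}. These arguments are the closest to
ours. We take from them the variance computation by lags, found in Kent and Wood,
and the stacking of two sets of differences against a diagonal weight matrix,
found in Kubilius. We omit the decay and row-sum estimates. For a spectral
treatment of increments on the line, see \citet{LangRoueff2001}.

\paragraph{Surfaces.}
\citet{ChanWood2000} and \citet{ZhuStein2002} carried increment-based estimation
to surfaces with $\phi_2<1$. KS reach smoother fields with higher-order
differences. They write the step-two difference as a filter of the step-one
difference, check that the spectrum is square integrable, trim the two averages
to a common window, and bound the trimming error. They then invoke the
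quadratic-form theorem of \citet{ALS2010}. We replace this whole chain, and keep
their last two steps: the delta method and the passage from ID to FD by
self-similarity. KS note in their Section~7.1 that the filtered spectrum is
bounded, but use this only for perturbation bounds.

\paragraph{Likelihood-based approaches.}
Under FD sampling the scale estimator loses a logarithmic factor and becomes
perfectly correlated with the roughness estimator. \citet{Stein1999} anticipated
this from the Fisher information of a periodic model. \citet{SimasWallin2026}
and \citet{Castruccio2026} obtain it for maximum likelihood estimators.

\paragraph{Quadratic forms and CLTs.}
The general theorems of \citet{BreuerMajor1983} and \citet{ALS2010} are proved
by controlling moments or cumulants of all orders. \citet{BBL2011} work with
periodized spectral densities and their $L^2$ limits, as we do in
Section~\ref{sec:matern}, and obtain normality from Malliavin calculus. We use
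none of these results. The eigenvalue expansion of a Gaussian quadratic form, and
the bound on a Toeplitz matrix by the supremum of its symbol, can both be found in
\citet{GrenanderSzego1958}. Each is derived below where it is needed.

\section{Methodology: Differences, Estimators and a Spectral Bound}
\label{sec:method}

Fix an integer $m>\phi_2$ and put $\Lambda_n=\{0,\dots,n-1\}^2$. Until
Section~\ref{sec:FD} the data are $X(t)$, $t\in\Lambda_n$. The indices $j,\ell$
range over $\{1,2\}$. Constants implied by $O(\cdot)$ and $\lesssim$ do not
depend on $n$.

\paragraph{Bilinear differences.}
For $t\in\Z^2$ let
\[
Y_j(t)=\sum_{a\in\{0,\dots,m\}^2}c_aX(t+ja),\qquad
c_a=(-1)^{a_1+a_2}\binom m{a_1}\binom m{a_2}.
\]
This is an $m$th difference in each coordinate. It annihilates polynomials of
total degree less than $2m$, so it is a contrast. Its symbol is
$g_j(\omega)=(1-e^{ij\omega_1})^m(1-e^{ij\omega_2})^m$, and
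\begin{equation}\label{eq:g}
|g_j(\omega)|^2\lesssim\min(1,\|\omega\|^{4m}).
\end{equation}

\paragraph{Quadratic variations and estimators.}
Let $T_j\subset\Lambda_{n-jm}$ be any nonrandom sets with $|T_j|/N\to1$, and
define
\[
Q_j=\frac1{|T_j|}\sum_{t\in T_j}Y_j(t)^2 .
\]
This includes both choices made in KS, namely $\Lambda_{n-jm}$ and, for $m=1$,
$\Lambda_{n-2j}$. By \eqref{eq:spec} and the substitution
$\omega\mapsto\omega/j$,
\begin{equation}\label{eq:mean}
q_j:=\E Q_j=\phi_1a_m(\phi_2)\,j^{2\phi_2},\qquad
a_m(z):=\beta(z)\int_{\R^2}|g_1(\omega)|^2\|\omega\|^{-2-2z}\mu(\dd\omega).
\end{equation}
The function $a_m$ is positive. By \eqref{eq:g} and differentiation under the
integral, it is finite and smooth on $(0,2m)$, integers included. Solving
\eqref{eq:mean} for the parameters gives the estimators of KS,
\begin{equation}\label{eq:est}
\widehat\phi_2=\tfrac12\log_2(Q_2/Q_1),\qquad
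\widehat\phi_1=Q_1/a_m(\widehat\phi_2).
\end{equation}
So that $\widehat\phi_1$ is defined almost surely, we move the argument of $a_m$
to the nearest point of $[1/n,m]$. We shall see that $\widehat\phi_2$ is
consistent, so this convention does not affect limits in distribution.

\paragraph{Aliasing.}
Put $f_X(\lambda)=\sum_{k\in\Z^2}f_0(\lambda+2\pi k)$ for
$\lambda\in\T^2=(-\pi,\pi]^2$, $\lambda\neq0$. Polarizing \eqref{eq:spec} and
folding $\R^2$ onto $\T^2$ gives
\begin{equation}\label{eq:r}
r_{j\ell}(h):=\E\,Y_j(t+h)Y_\ell(t)
=\int_{\T^2}e^{ih\cdot\lambda}\,g_j\overline{g_\ell}\,f_X\,\dd\mu,
\qquad t,h\in\Z^2 .
\end{equation}
In particular, $Y_j$ is stationary with spectral density $F_j=|g_j|^2f_X$.

\begin{lemma}[Bounded spectrum]\label{lem:bound}
There is $M<\infty$ with $F_1,F_2\le M$. Hence
$\Var\sum_tv_tY_j(t)\le M\sum_tv_t^2$ for all finitely supported real $(v_t)$.
\end{lemma}

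\begin{proof}
On $\T^2$ we have $\|\lambda+2\pi k\|\ge\pi\|k\|$, so \eqref{eq:g} gives
\[
F_j(\lambda)\lesssim\|\lambda\|^{4m-2-2\phi_2}+\sum_{k\ne0}\|k\|^{-2-2\phi_2}.
\]
The series converges, and $4m-2-2\phi_2>2m-2\ge0$. Thus $F_j$ is bounded. The
variance equals
$\int_{\T^2}|\sum_tv_te^{it\cdot\lambda}|^2F_j\,\dd\mu\le M\sum_tv_t^2$.
\end{proof}

\begin{remark}[Normalizing constants]\label{rem:const}
By Lemma~\ref{lem:spec}, $a_m(z)=\Gamma(-z)\sum_{a,b}c_ac_b\|a-b\|^{2z}$ for
noninteger $z$. KS print $-|\Gamma(-z)|$ in place of $\Gamma(-z)$. The two agree
when $\lfloor z\rfloor$ is even; otherwise the printed sign would make $q_j$
negative. Likewise, the constant in their formula for $f_0$ should be
$\beta(\phi_2)$ to match \eqref{eq:K}.
\end{remark}

\section{Increasing-domain central limit theorems}\label{sec:ID}

\subsection{The quadratic variations}

\begin{theorem}[Joint CLT for $(Q_1,Q_2)$]\label{thm:Q}
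Let $\phi_1>0$ and $0<\phi_2<m$. Then
\[
Z_n:=\sqrt N\begin{pmatrix}Q_1-q_1\\ Q_2-q_2\end{pmatrix}
\Rightarrow\mathcal N(0,\Sigma),\qquad
\Sigma_{j\ell}=2\int_{\T^2}F_jF_\ell\,\dd\mu,
\]
and the moment generating functions converge at every point of $\R^2$.
\end{theorem}

\begin{proof}
Fix $\theta\in\R^2$. List the variables $Y_j(t)$, $t\in T_j$, $j=1,2$, in one
vector $Y$, and let $R$ be its covariance matrix, which may be singular. Let $W$
be diagonal, with entry $w_j=\theta_j\sqrt N/|T_j|$ at position $(j,t)$. Then
$\theta^\top Z_n=Y^\top WY-\E\,Y^\top WY$.

Lemma~\ref{lem:bound} and the inequality $\Var(S+S')\le2\Var S+2\Var S'$ give
$\|R\|\le2M$ in operator norm. Also $\|W\|=O(N^{-1/2})$. So the symmetric matrix
$R^{1/2}WR^{1/2}$ has at most $2N$ eigenvalues $\eta_i$, and
$\max_i|\eta_i|=O(N^{-1/2})$. Now $Y$ has the law of $R^{1/2}\xi$ with $\xi$
standard normal. By rotation invariance of $\xi$, the variable $\theta^\top Z_n$
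has the law of $\sum_i\eta_i(\xi_i^2-1)$. For large $n$, therefore,
\begin{equation}\label{eq:mgf}
\log\E e^{\theta^\top Z_n}
=\sum_i\Bigl\{-\tfrac12\log(1-2\eta_i)-\eta_i\Bigr\}
=\sum_i\eta_i^2+O(N\cdot N^{-3/2}).
\end{equation}
Grouping the entries of $R$ by lag,
\begin{equation}\label{eq:trace}
\sum_i\eta_i^2=\tr(WRWR)
=\sum_{j,\ell}Nw_jw_\ell\sum_{h\in\Z^2}
\frac{|T_j\cap(T_\ell+h)|}{N}\,r_{j\ell}(h)^2 .
\end{equation}
Here $Nw_jw_\ell\to\theta_j\theta_\ell$. The fraction lies in $[0,1]$ and tends
to $1$ for each $h$, because $T_1$ and $T_2$ each omit only $o(N)$ points of
$\Lambda_n$. By \eqref{eq:r} and Parseval's identity,
$\sum_hr_{j\ell}(h)^2=\int_{\T^2}F_jF_\ell\,\dd\mu<\infty$. Dominated
convergence now shows that \eqref{eq:mgf} tends to
$\frac12\theta^\top\Sigma\theta$. Convergence in distribution follows from
Theorem~\ref{thm:cont}.
\end{proof}

We have $F_2=B_mF_1$ with
$B_m(\lambda)=\{4\cos(\lambda_1/2)\cos(\lambda_2/2)\}^{2m}$, so $\Sigma$ is the
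matrix $\Sigma^{(m)}$ of KS. It is positive definite, since
$\theta^\top\Sigma\theta=2\int(\theta_1+\theta_2B_m)^2F_1^2\,\dd\mu$, where
$F_1>0$ almost everywhere and $B_m$ is continuous and nonconstant.

\subsection{The moment estimators}

Write $q=(q_1,q_2)$ and
\[
\Psi(y_1,y_2)=\Bigl(\frac{y_1}{a_m(\frac12\log_2(y_2/y_1))},\
\tfrac12\log_2(y_2/y_1)\Bigr).
\]

\begin{theorem}[Joint CLT for the estimators]\label{thm:ID}
Let $\phi_1>0$ and $0<\phi_2<m$. Put $J=\nabla\Psi(q)$, $L=\diag(1/\phi_1,1)$
and $\Omega=LJ\Sigma J^\top L$. The estimators \eqref{eq:est} are consistent,
$\Omega$ is positive definite, and
\[
\sqrt N\begin{pmatrix}\widehat\phi_1-\phi_1\\ \widehat\phi_2-\phi_2\end{pmatrix}
\Rightarrow\mathcal N(0,J\Sigma J^\top),\qquad
\sqrt N\begin{pmatrix}\widehat\phi_1/\phi_1-1\\ \widehat\phi_2-\phi_2\end{pmatrix}
\Rightarrow\mathcal N(0,\Omega).
\]
\end{theorem}

\begin{proof}
The map $\Psi$ is smooth near $q$ and inverts the smooth map
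$(\phi_1,\phi_2)\mapsto q$ of \eqref{eq:mean}. Hence $\Psi(q)=(\phi_1,\phi_2)$
and $J$ is invertible. By Theorem~\ref{thm:Q}, $(Q_1,Q_2)\to q$ in probability,
so $(\widehat\phi_1,\widehat\phi_2)=\Psi(Q_1,Q_2)$ with probability tending to
one. Apply the delta method (Theorem~\ref{thm:delta}).
\end{proof}

\section{Passing to the fixed domain}\label{sec:FD}

Now the data are $X(t/n)$, $t\in\Lambda_n$. Let
$(\widehat\tau_1,\widehat\tau_2)$ be the statistics \eqref{eq:est} computed from
these values. Following KS, put $\tau_1=\phi_1N^{-\phi_2}$ and estimate $\phi_1$
by $\widetilde\phi_1=N^{\widehat\tau_2}\widehat\tau_1$. With
$U_N=\log(\widehat\tau_1/\tau_1)$ and $V_N=\widehat\tau_2-\phi_2$,
\begin{equation}\label{eq:log}
\log(\widetilde\phi_1/\phi_1)=U_N+V_N\log N .
\end{equation}

\begin{theorem}[FD limits]\label{thm:FD}
Let $\phi_1>0$ and $0<\phi_2<m$.
\begin{enumerate}
\item[(a)] $\sqrt N(E_N,V_N)^\top\Rightarrow\mathcal N(0,\Omega)$, where $E_N$
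is any one of
\[
\widehat\tau_1/\tau_1-1,\qquad
\log(\widetilde\phi_1/\phi_1)-V_N\log N,\qquad
\widetilde\phi_1/\phi_1-1-V_N\log N .
\]
\item[(b)] $(\widetilde\phi_1,\widehat\tau_2)$ is consistent for
$(\phi_1,\phi_2)$, and with $G\sim\mathcal N(0,\Omega_{22})$,
\[
\Bigl(\frac{\sqrt N}{\log N}\bigl(\widetilde\phi_1/\phi_1-1\bigr),\
\sqrt N\,V_N\Bigr)\Rightarrow(G,G).
\]
\item[(c)] $\Corr(\log\widetilde\phi_1,\widehat\tau_2)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Substituting $\omega\mapsto n\omega$ in \eqref{eq:spec} shows that the contrasts
of $X(\cdot/n)$ and of $n^{-\phi_2}X$ have the same joint law. So the FD pair
$(Q_1,Q_2)$ is distributed as $N^{-\phi_2}$ times the ID pair, and
\begin{equation}\label{eq:same}
(\widehat\tau_1/\tau_1,\ \widehat\tau_2)\stackrel d=
(\widehat\phi_1/\phi_1,\ \widehat\phi_2).
\end{equation}
Theorem~\ref{thm:ID} gives (a) for the first choice of $E_N$, which is
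$e^{U_N}-1$. In particular, $U_N$ and $V_N$ are $O_p(N^{-1/2})$. By
\eqref{eq:log} and $e^x=1+x+O(x^2)$, all three choices equal
$U_N+O_p(N^{-1}\log^2N)$. This proves (a). The third choice gives
$\widetilde\phi_1/\phi_1-1=V_N\log N+O_p(N^{-1/2})$, and (b) follows.

Part (b) already says that the limit law has correlation one. Part (c) concerns
the finite-sample correlations, and needs the bounds $\E U_N^2=O(1/N)$ and
$\E V_N^2=O(1/N)$ of Lemma~\ref{lem:mom}. These make $\sqrt NV_N$ uniformly
integrable, so its mean tends to $0$. Fatou's lemma then gives
$\liminf N\Var V_N\ge\Omega_{22}>0$. Hence
$\Var U_N/\Var(V_N\log N)\to0$, and (c) follows from \eqref{eq:log}.
\end{proof}

\begin{remark}[The logarithmic term]\label{rem:log}
The first and third forms in (a), together with (c), are the ratio and plug-in
statements of KS. Three of their other displays misplace the term $V_N\log N$.
The last display of their Section~5.3 subtracts it from $U_N$ instead of from
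$\log(\widetilde\phi_1/\phi_1)$. The last CLT of their Section~6.4 omits it, as
does their Theorem~7.18 for Mat\'ern fields. Since $\Omega_{22}>0$, those
sequences are not tight as printed. Part (a) and Theorem~\ref{thm:matern} give the
corrected statements.
\end{remark}

\section{Robustness}\label{sec:robust}

The proof of the main result does not depend on this section.

\subsection{Deletions and thinning}

When sites are missing, let $T_j$ consist of those $t\in\Lambda_{n-jm}$ for which
$Y_j(t)$ can still be computed.

\begin{corollary}[Missing sites]\label{cor:missing}
The limits in distribution in Theorems~\ref{thm:Q}, \ref{thm:ID}
and~\ref{thm:FD} are unchanged if $o(N)$ nonrandom sites are deleted. The same is
true if each site is retained with probability $p_n\to1$, the pattern being
independent of $X$.
\end{corollary}

\begin{proof}
A deleted site removes at most $(m+1)^2$ points from $T_j$. In the first case,
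then, $|T_j|/N\to1$, which is all we assumed. In the second case
$|T_j|/N\to1$ in probability, by Markov's inequality. Every subsequence has a
further subsequence along which this holds almost surely. Along it, condition on
the patterns and use bounded convergence.
\end{proof}

\subsection{Mat\'ern fields on a fixed domain}\label{sec:matern}

For $\kappa>0$ let
$f_\kappa(\omega)=\phi_1\beta(\phi_2)(\kappa^2+\|\omega\|^2)^{-1-\phi_2}$. This
is the spectral density, relative to $\mu$, of the Mat\'ern field with smoothness
$\nu=\phi_2$ and variance $\phi_1\Gamma(\nu)(2/\kappa)^{2\nu}$.

\begin{theorem}[Mat\'ern truth]\label{thm:matern}
Let $X$ be a centered stationary Gaussian field with spectral density $f_\kappa$,
where $0<\phi_2<m$. Then parts (a) and (b) of Theorem~\ref{thm:FD} hold with the
same $\Omega$.
\end{theorem}

\begin{proof}
Compute $Y_j$ and $Q_j$ from the field $n^{\phi_2}X(\cdot/n)$, whose spectral
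density is $f_{\kappa/n}$. The resulting pair
$(\widehat\phi_1/\phi_1,\widehat\phi_2)$ equals
$(\widehat\tau_1/\tau_1,\widehat\tau_2)$. So it suffices to show that
$Z_n\Rightarrow\mathcal N(0,\Sigma)$ for this field, with the power-law values of
$q_j$.

Since $f_{\kappa/n}\uparrow f_0$, Lemma~\ref{lem:bound} holds with the same $M$,
and the cross-spectra in \eqref{eq:r} converge boundedly to their power-law
versions. By Parseval's identity the covariances converge to $r_{j\ell}$ in
$\ell^2(\Z^2)$, so \eqref{eq:trace} has the same limit as before. Thus
\eqref{eq:mgf} gives the CLT with centering at $\E Q_j$.

It remains to show that
$n(q_j-\E Q_j)=\int_{\R^2}n|g_j|^2(f_0-f_{\kappa/n})\,\dd\mu$ tends to $0$. We
have
\[
0\le n\Bigl(1-\frac{f_{\kappa/n}(\omega)}{f_0(\omega)}\Bigr)
\le n\min\Bigl(1,\frac{(1+\phi_2)\kappa^2}{n^2\|\omega\|^2}\Bigr)
\lesssim\frac1{\|\omega\|}.
\]
So the integrand tends to $0$ for each $\omega\neq0$ and is at most a constant
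times $|g_j|^2f_0/\|\omega\|$. This function is integrable on $\R^2$, because
$|g_j|^2f_0$ is bounded and integrable. Dominated convergence completes the
proof.
\end{proof}

\begin{remark}[Jitter]
KS also state a result for jittered FD locations when $\phi_2>1$ (their
Corollary~7.11). We do not reproduce it, because it needs further assumptions.
Move $t/n$ by $(-1)^{t_1+t_2}/(4n)$ in the first coordinate. Each step-two
stencil moves rigidly, so $Q_2=O_p(n^{-2\phi_2})$. Adding the function
$x\mapsto x_1$ to $X$ leaves the power-law model unchanged, but shifts each
step-one difference by $\pm4^{m-1}/n$. The values of $\sqrt{Q_1}$ for the two
fields therefore sum to at least $4^{m-1}/n$. So $\widehat\tau_2$ cannot be
consistent for both.
\end{remark}

\section{Discussion}\label{sec:disc}

The argument is short because of the product form of the filter. Differencing $m$
times in each coordinate makes the symbol vanish to order $2m$ at the origin,
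although order $m$ would already give a contrast. In the plane the extra
vanishing removes the pole of the spectrum for every $\phi_2<m$. One bound then
does both of the jobs usually given to covariance decay: it controls the
eigenvalues in \eqref{eq:mgf}, and it makes the series in \eqref{eq:trace}
summable. Because the error in \eqref{eq:mgf} is bounded by counting eigenvalues,
the CLT needs no lower bound on the variance. Because the two sets of differences
are stacked, neither has to be a filter of the other, and they need no common
window. This last point is also why missing sites require no further estimates.

\appendix

\section{External theorems used}\label{app:ext}

Beyond elementary analysis and probability, we use two textbook results.

\begin{theorem}[Continuity theorem; \citealp{Curtiss1942}, with the
Cram\'er--Wold device]\label{thm:cont}
Let $Z_n$ be random vectors in $\R^2$ and $\Sigma$ a covariance matrix. Suppose
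that for each $\theta\in\R^2$ the expectation $\E e^{\theta^\top Z_n}$ is finite
for large $n$ and tends to $e^{\theta^\top\Sigma\theta/2}$. Then
$Z_n\Rightarrow\mathcal N(0,\Sigma)$.
\end{theorem}

\begin{theorem}[Delta method; \citealp{vdV1998}, Theorem~3.1]\label{thm:delta}
If $b_n\to\infty$, $b_n(S_n-q)\Rightarrow\mathcal N(0,\Sigma)$, and $\Psi$ has
derivative $J$ at $q$, then
$b_n(\Psi(S_n)-\Psi(q))\Rightarrow\mathcal N(0,J\Sigma J^\top)$.
\end{theorem}

\section{Additional proofs}\label{app:proofs}

The first lemma gives \eqref{eq:spec} when $p=\lfloor\phi_2\rfloor$, and the
formula in Remark~\ref{rem:const} when $p=2m-1$. It is classical. The proof
writes a power as a mixture of Gaussian kernels, as in \citet{Schoenberg1938}
and \citet{Micchelli1986}.

\begin{lemma}[Spectral form of the model]\label{lem:spec}
Let $p\ge0$ be an integer, and suppose $\sum_av_aP(x_a)=0$ for all polynomials
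$P$ of total degree at most $p$. Put
$\widehat v(\omega)=\sum_av_ae^{i\omega\cdot x_a}$. Then for $0<z<p+1$,
\[
\sum_{a,b}v_av_bK_{1,z}(x_a-x_b)
=\beta(z)\int_{\R^2}|\widehat v(\omega)|^2\|\omega\|^{-2-2z}\mu(\dd\omega).
\]
\end{lemma}

\begin{proof}
Write $d_{ab}=\|x_a-x_b\|$. For $k=0,\dots,p$, each monomial of $\|x-y\|^{2k}$
has degree at most $k$ in $x$ or in $y$, so $\sum_{a,b}v_av_bd_{ab}^{2k}=0$.
Hence
\[
H(s):=\sum_{a,b}v_av_be^{-sd_{ab}^2}
=\frac\pi s\int_{\R^2}|\widehat v(\omega)|^2e^{-\|\omega\|^2/(4s)}\mu(\dd\omega)
\]
is bounded on $(0,\infty)$ and is $O(s^{p+1})$ as $s\to0$. So
$I(z)=\int_0^\infty H(s)s^{-1-z}\dd s$ is analytic for
$0<\operatorname{Re}z<p+1$. For real $z$, the second expression for $H$ and
Tonelli's theorem show that $I(z)$ is the right side of the claim.

For $0<z<1$, the identities $\sum_av_a=0$ and
$\int_0^\infty(e^{-sd^2}-1)s^{-1-z}\dd s=\Gamma(-z)d^{2z}$ give
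$I(z)=\Gamma(-z)\sum_{a,b}v_av_bd_{ab}^{2z}$. By analytic continuation this holds
at all noninteger points of the strip. At an integer $k\in[1,p]$ the sum vanishes
and $\Gamma(-z)$ has residue $(-1)^{k+1}/k!$. Letting $z\to k$ produces the
logarithmic kernel in \eqref{eq:K}.
\end{proof}

The second lemma is used only for Theorem~\ref{thm:FD}(c).

\begin{lemma}[Second moments]\label{lem:mom}
Under the power-law model, $\E U_N^2=O(1/N)$ and $\E V_N^2=O(1/N)$.
\end{lemma}

\begin{proof}
By \eqref{eq:same} we may work in the ID regime. Put $x_j=Q_j/q_j$, and let
$\bar\phi_2$ be the point of $[1/n,m]$ nearest to $\widehat\phi_2$. Then
\[
V_N=\tfrac12\log_2(x_2/x_1),\qquad U_N=\log x_1-\Delta,\qquad
\Delta=\log\{a_m(\bar\phi_2)/a_m(\phi_2)\}.
\]
The convergence of moment generating functions in Theorem~\ref{thm:Q}, with
$y^4\le24\cosh y$, gives $\E(x_j-1)^4=O(N^{-2})$. Since $x_j$ is an average of
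$\chi_1^2$ variables, convexity gives
$\E x_j^{-1/4}\le\E(\chi_1^2)^{-1/4}<\infty$. For all $x>0$ we have
$\log^2x\lesssim(x-1)^2(1+x^{-1/8})$. The Cauchy--Schwarz inequality now yields
$\E\log^2x_j=O(1/N)$, and so $\E V_N^2=O(1/N)$.

Fix a small $\varepsilon>0$ and let $n$ be large. On the event
$\max_j|x_j-1|\le\varepsilon$ we have $\bar\phi_2=\widehat\phi_2$ and
$|\Delta|\lesssim|V_N|$, by smoothness of $a_m$. The complementary event has
probability $O(N^{-2})$. On it $|\Delta|\lesssim\log n$, because \eqref{eq:g} and
\eqref{eq:mean} give $1\lesssim a_m(z)\lesssim1/z$ for $0<z\le m$. Thus
$\E\Delta^2=O(1/N)$, and the bound for $U_N$ follows.
\end{proof}

\end{document}
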